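\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\cuF}{\mathscr{F}}
\newcommand{\KL}{D_{\rm KL}}
\newcommand{\de}{\mathrm{d}}
\newcommand{\veps}{\varepsilon}
\newcommand{\XX}{\boldsymbol{X}}
\newcommand{\WW}{\boldsymbol{W}}
\newcommand{\tW}{\widetilde{\boldsymbol{W}}}
\newcommand{\VV}{\boldsymbol{V}}
\newcommand{\ZZ}{\boldsymbol{Z}}
\newcommand{\GG}{\boldsymbol{G}}
\newcommand{\BB}{\boldsymbol{B}}
\newcommand{\bXi}{\boldsymbol{\Xi}}
\newcommand{\id}{\boldsymbol{I}}
\newcommand{\xx}{\boldsymbol{x}}
\newcommand{\ww}{\boldsymbol{w}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\uu}{\boldsymbol{u}}
\newcommand{\zz}{\boldsymbol{z}}
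\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\hh}{\boldsymbol{h}}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\FI}{FI}

\begin{document}

\title{Outer bounds for projection pursuit without chaining:\\
From a Gaussian channel to the Wasserstein radius}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Project $n$ independent standard Gaussian points of $\R^d$ onto an $m$-dimensional subspace chosen after seeing the points. How far from Gaussian can the result be? For fixed $m$ and $n/d\to\alpha$, Montanari and Zhou proved an outer bound that combines Wasserstein distance and Kullback-Leibler divergence. They showed that the set of attainable limits has Wasserstein radius of order $\sqrt{m/\alpha}$, and exactly $1/\sqrt{\alpha}$ when $m=1$.

We give short proofs of these results. Adding Gaussian noise to the projection matrix moves the limit distribution along the Ornstein-Uhlenbeck flow, so the capacity of a Gaussian channel bounds the divergence at every time of that flow. Stopping the flow gives the KL-Wasserstein bound, with explicit constants and without a logarithmic factor present in the original. The exact radius for $m=1$ takes one Gaussian integration by parts. Both arguments extend to labeled data.
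\end{abstract}

\tableofcontents

\section{Introduction and main results}

\subsection{The Gaussian null model}

Projection pursuit \cite{FT74} searches a data set for low-dimensional views that look non-Gaussian. To interpret such a view, one must know which views pure noise can produce. Diaconis and Freedman \cite{DF84} found that noise has non-Gaussian views once the dimension is proportional to the sample size. Bickel, Kur and Nadler \cite{BKN18} gave quantitative bounds for one-dimensional views.

Let $\XX\in\R^{n\times d}$ have independent standard Gaussian rows $\xx_1,\dots,\xx_n$, and let $n,d\to\infty$ with $n/d\to\alpha\in(0,\infty)$. Fix $m$, and write $O(d,m)$ for the $d\times m$ matrices with orthonormal columns. Following \cite{MZ22}, call a probability measure $P$ on $\R^m$ \emph{feasible}, written $P\in\cuF_{m,\alpha}$, if some random matrices $\WW=\WW_n\in O(d,m)$ satisfy
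\[
\hat P_{n,\WW}:=\frac1n\sum_{i=1}^n\delta_{\WW^\top\xx_i}\ \Rightarrow\ P\qquad\text{weakly, in probability.}
\]
The matrix $\WW$ may depend on $\XX$ and on extra randomness.

The main result of Montanari and Zhou \cite{MZ22} is an outer bound on $\cuF_{m,\alpha}$, in three parts (their Theorems 2.1--2.3). We prove all three.
\begin{description}
\item[Exact radius for $m=1$.] The largest $W_2$ distance from a feasible law to the standard Gaussian is $1/\sqrt\alpha$. Our proof uses no Lagrange multipliers and no min-max comparison theorem.
\item[KL-Wasserstein bound.] For $\veps\in(0,1]$, every feasible law is within $W_2$ distance $\sqrt{m/\alpha}\,\arcsin\veps$ of a law whose divergence from the standard Gaussian is at most $(m/\alpha)\log(1/\veps)$. This is stronger than the original statement. Our proof uses no covering numbers, chaining, concentration inequalities or large deviations.
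\item[Radius for general $m$.] The $W_2$ radius lies between $\sqrt{m/\alpha}$ and $\frac\pi2\sqrt{m/\alpha}$. The upper constant was unspecified in \cite{MZ22}.
\end{description}
The same lemmas also give the information dimension bound and the two supervised outer bounds of \cite{MZ22}. We do not revisit the second-moment inner bounds of that paper, and we do not determine the exact radius for $m\ge2$.

\subsection{Earlier work and sources of the ideas}

The only earlier proofs of these outer bounds that we know are those of \cite{MZ22}. The later papers \cite{MZ24,HSS26} study which feasible laws can be reached by efficient algorithms. The preprint \cite{OAI26} gives a variational formula for the free energy of the spherical perceptron, a model closely tied to the case $m=1$. Bartl and Mendelson \cite{BM26} bound the $W_1$ deviation of one-dimensional marginals in a much more general setting, by generic chaining and up to constants.

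Our ingredients are known. Bounding selection bias by mutual information goes back to \cite{RZ16,XR17}, and doing so one sample at a time to \cite{BZV20}. Adding Gaussian noise to the selected parameter, for the analysis only, appears in \cite{NDHR21,ZTL22} and in PAC-Bayesian bounds for random matrices \cite{AC11,Oli16}. Of these, \cite{ZTL22} is closest in spirit, since it replaces the partitions of chaining by noisy copies of the parameter. Measuring $W_2$ along the Ornstein-Uhlenbeck flow is the method of Otto and Villani \cite{OV00}. The comparison inequality used for $m=1$ (Lemma~\ref{lem:compare}) is a case of Khaoulani's Gordon-Chevet type inequality \cite{Kha92}. We prove it in full, by the soft-maximum interpolation familiar from Chatterjee's proof of the Sudakov-Fernique inequality \cite{Cha05}.

What we believe to be new is the divergence bound along the flow (Lemma~\ref{lem:channel}) and its conversion into the outer bound by stopping the flow (Lemma~\ref{lem:stop}).

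Sections~\ref{sec:unsup} and~\ref{sec:sup} state the results, and Section~\ref{sec:tech} presents the three lemmas behind them. Appendix~\ref{app:tools} lists the textbook facts we use. The entire proof of the main result is in Appendix~\ref{app:unsup}. Appendix~\ref{app:sup} treats labeled data.

\subsection*{Notations}

We write $\gamma_m$ for the standard Gaussian measure on $\R^m$, and $\|\cdot\|$ for the Euclidean or Frobenius norm. The distance $W_2(P,Q)$ is the infimum of $(\E\|U-U'\|^2)^{1/2}$ over couplings of $U\sim P$ and $U'\sim Q$. Kullback-Leibler divergence, mutual information, Shannon entropy and differential entropy are $\KL$, $I(\cdot\,;\cdot)$, $H$ and $h$. For a law $P$ on $\R^m$ and $\theta\in[0,\pi/2]$, set
\[
P_\theta:=\Law(U\cos\theta+\xi\sin\theta),\qquad U\sim P\text{ and }\xi\sim\gamma_m\text{ independent.}
\]
This is the Ornstein-Uhlenbeck flow from $P_0=P$ to $P_{\pi/2}=\gamma_m$, parametrized by an angle.

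\section{Outer bounds: Unlabeled data}\label{sec:unsup}

\subsection{The exact radius for $m=1$}

\begin{thm}[{\cite[Theorem 2.1]{MZ22}}]\label{thm:one}
For every $\alpha\in(0,\infty)$, we have $\max_{P\in\cuF_{1,\alpha}}W_2(P,\gamma_1)=1/\sqrt\alpha$.
\end{thm}

\subsection{The KL-Wasserstein bound and the radius for general $m$}

\begin{thm}[KL-Wasserstein bound]\label{thm:main}
For every $P\in\cuF_{m,\alpha}$ and every $\veps\in(0,1]$, there is a probability measure $Q$ on $\R^m$ with
\begin{equation}\label{eq:main}
W_2(P,Q)\le\sqrt{\frac m\alpha}\,\arcsin\veps,\qquad
\KL(Q\|\gamma_m)\le\frac m\alpha\log\frac1\veps .
\end{equation}
\end{thm}

\begin{rem}
In \cite[Theorem 2.2]{MZ22} the right-hand sides are $\sqrt{m/\alpha}\,\veps\sqrt{\log(C/\veps)}$ and $(m/\alpha)\log(C/\veps)$, for $\veps<\veps_0$ and unspecified absolute constants $C,\veps_0$. Since $\arcsin\veps\le\pi\veps/2$ and $\pi^2/4<\log12$, Theorem~\ref{thm:main} implies that statement with $C=12$ and $\veps_0=1$.
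\end{rem}

The choice $\veps=1$ forces $Q=\gamma_m$, which gives the upper bound in the next result.

\begin{thm}[Radius for general $m$]\label{thm:radius}
Every $P\in\cuF_{m,\alpha}$ satisfies $W_2(P,\gamma_m)\le\frac\pi2\sqrt{m/\alpha}$. The law $\mathsf N(0,(1+\alpha^{-1/2})^2\id_m)$ is feasible, and its $W_2$ distance from $\gamma_m$ equals $\sqrt{m/\alpha}$.
\end{thm}

\subsection{Information dimension}

For $U\sim P$, let $\langle U\rangle_\veps=\veps\lfloor U/\veps\rfloor$, taken coordinatewise. The lower information dimension of $P$ is $\underline d(P)=\liminf_{\veps\to0}H(\langle U\rangle_\veps)/\log(1/\veps)$.

\begin{thm}[{\cite[Theorem 2.4]{MZ22}}]\label{thm:dim}
Every $P\in\cuF_{m,\alpha}$ satisfies $\underline d(P)\ge m(1-1/\alpha)$.
\end{thm}

\section{Outer bounds: Labeled data}\label{sec:sup}

Fix $k$ and let $\VV\in O(d,k)$. Suppose the pairs $(y_i,\xx_i)$ are i.i.d., with $y_i\in\{\pm1\}$ and $\mathbb P(y_i=1\,|\,\xx_i)=\varphi(\VV^\top\xx_i)$. Now $\hat P_{n,\WW}$ denotes the empirical law of the pairs $(y_i,\WW^\top\xx_i)$. Its possible limits form the set $\cuF^\varphi_{m,\alpha}$, where $\WW$ may also depend on the labels. Let $\nu$ be the law of $(y_1,\VV^\top\xx_1)$, and let $(Y,G)\sim\nu$.

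For $\ww\in\Sph^{d-1}$, put $r_{\ww}=(1-\|\VV^\top\ww\|^2)^{1/2}$ and $P_{\ww}=\Law(Y,\ww^\top\VV G+r_{\ww}\xi)$, with $\xi\sim\gamma_1$ independent of $(Y,G)$. Define $W_2^{(\eta)}$ like $W_2$, but allowing only couplings under which the labels differ by at most $\eta$ in $L^2$.

\begin{thm}[{\cite[Theorem 4.1]{MZ22}}]\label{thm:sup-one}
For every $\eta>0$, almost surely,
\[
\lim_{n\to\infty}\ \max_{\ww\in\Sph^{d-1}}\Big(W_2^{(\eta)}(\hat P_{n,\ww},P_{\ww})-\frac{r_{\ww}}{\sqrt\alpha}\Big)_+=0 .
\]
\end{thm}

The next statement sharpens \cite[Theorem 4.2]{MZ22} in the same way as Theorem~\ref{thm:main}.

\begin{thm}\label{thm:sup-main}
Every $P\in\cuF^\varphi_{m,\alpha}$ can be written as $\Law(Y,\BB G+(\id_m-\BB\BB^\top)^{1/2}U)$, for a deterministic $\BB\in\R^{m\times k}$ with $\BB\BB^\top\preceq\id_m$ and a random vector $U$ with the following property. For each $\veps\in(0,1]$, there is a law $Q=\Law(Y,G,U')$ with
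\[
W_2\big(\Law(Y,G,U),Q\big)\le\sqrt{\frac m\alpha}\,\arcsin\veps,\qquad
\KL(Q\|\nu\otimes\gamma_m)\le\frac m\alpha\log\frac1\veps .
\]
\end{thm}

\section{Proof techniques}\label{sec:tech}

\noindent\textit{KL-Wasserstein bound.}
The proof in \cite{MZ22} rounds $\WW$ to a net of the Stiefel manifold. It controls the rounding error by a sub-Gaussian increment estimate,\footnote{That estimate, \cite[Lemma E.6]{MZ22}, needs correction for $m\ge2$. It implies $\operatorname{Var}(F(\WW^\top\xx)-F(\WW'^\top\xx))\le\|\WW-\WW'\|_{\rm op}^2$ for $1$-Lipschitz $F$. Take $d=m=2$, $F(u)=\min(|u_1|,|u_2|)$, $\WW=\id_2$, and $\WW'$ the rotation by an angle $\delta\to0$. The variance is $(1+2/\pi+o(1))\delta^2$, while the right side is at most $\delta^2$. The outer bound itself is correct, by Theorem~\ref{thm:main}.}
chaining and Gaussian concentration. On the net it applies Sanov's theorem in the $W_p$ topology, which requires $p<2$. Compactness arguments then remove the restriction on $p$.

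We add Gaussian noise to $\WW$ instead of rounding it. Both operations limit the information that $\WW$ carries about the data. The advantage of noise is that its effect on the limit law is known exactly: $P$ becomes $P_\theta$.

\begin{lem}[Divergence along the flow]\label{lem:channel}
If $P\in\cuF_{m,\alpha}$, then for all $\theta\in(0,\pi/2]$,
\[
\KL(P_\theta\|\gamma_m)\le\frac m\alpha\log\frac1{\sin\theta}.
\]
\end{lem}

What remains is a question about one measure on $\R^m$, in which $n$ and $d$ play no role. The flow can only move by losing divergence, so a bound on the divergence limits how far it travels.

\begin{lem}[Stopping the flow]\label{lem:stop}
Let $c>0$ and $b(\theta)=c\log(1/\sin\theta)$. Suppose $\KL(P_\theta\|\gamma_m)\le b(\theta)$ for all $\theta\in(0,\pi/2]$. Then for each $\theta_0\in(0,\pi/2]$ there is $\tau\in[0,\theta_0]$ with
\[
W_2(P,P_\tau)\le\sqrt c\,\theta_0,\qquad \KL(P_\tau\|\gamma_m)\le b(\theta_0).
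\]
\end{lem}

Theorem~\ref{thm:main} follows at once, with $c=m/\alpha$, $\theta_0=\arcsin\veps$ and $Q=P_\tau$.

\medskip
\noindent\textit{Exact radius for $m=1$.}
The proof in \cite{MZ22} introduces Lagrange multipliers, truncates their domain, applies a variant of Gordon's min-max theorem \cite{Gor85}, and analyzes the resulting auxiliary problem. We use only that the $W_2$ distance of an empirical measure from $\gamma_1$ is a Lipschitz function of the sample.

\begin{lem}[Lipschitz comparison, after \cite{Kha92}]\label{lem:compare}
If $F:\R^n\to\R$ is $1$-Lipschitz and $\bg\sim\gamma_n$, then
\[
\E\max_{\ww\in\Sph^{d-1}}F(\XX\ww)\le\E F(\bg)+\sqrt d .
\]
\end{lem}

\noindent\textit{Lower bound on the radius.}
As in \cite{MZ22}, we project onto the top singular vectors.

\appendix

\section{Standard tools}\label{app:tools}

\begin{description}
\item[(T1) Information inequalities \cite{PW25}.] The divergence $\KL$ is jointly convex and jointly lower semicontinuous under weak convergence. It does not increase when the same map is applied to both arguments. For independent $\zeta_1,\dots,\zeta_n$ and any random variable $R$, we have $\sum_iI(\zeta_i;R)\le I(\zeta_1,\dots,\zeta_n;R)$. If $R\in\R^N$ and $\E\|R\|^2\le N\sigma^2$, then $h(R)\le\frac N2\log(2\pi e\sigma^2)$.

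\item[(T2) The $W_2$ topology {\cite[Chapter 6]{Vil09}}.] The distance $W_2$ is lower semicontinuous under weak convergence. Convergence in $W_2$ is equivalent to weak convergence together with convergence of second moments.

\item[(T3) The Ornstein-Uhlenbeck flow.] Let $P$ have a finite second moment, and write $\mu_t=P_\theta$ when $\cos\theta=e^{-t}$. Let $\FI(\mu)=\int\|\nabla\log(\de\mu/\de\gamma_m)\|^2\,\de\mu$. Then $t\mapsto\KL(\mu_t\|\gamma_m)$ is finite and locally absolutely continuous on $(0,\infty)$, and
\[
\frac{\de}{\de t}\KL(\mu_t\|\gamma_m)=-\FI(\mu_t),\qquad
W_2(P,\mu_t)\le\int_0^t\sqrt{\FI(\mu_s)}\,\de s\quad(0\le t\le\infty).
\]
The first formula is de Bruijn's identity. The second bounds distance by length, since the flow has velocity field $-\nabla\log(\de\mu_t/\de\gamma_m)$. See \cite{OV00}, and \cite[Section 11.2]{AGS08} for general initial data.

\item[(T4) Gaussian integration by parts {\cite[Lemma 1.3.1]{Tal10}}.] Let $\zeta_0,\zeta_1$ be independent centered Gaussian vectors with covariances $\Sigma_0,\Sigma_1$, and let $\zeta_t=\sqrt{1-t}\,\zeta_0+\sqrt t\,\zeta_1$. If $\Psi$ is smooth with bounded first and second derivatives, then for $t\in(0,1)$,
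\[
\frac{\de}{\de t}\E\Psi(\zeta_t)=\frac12\sum_{a,b}(\Sigma_1-\Sigma_0)_{ab}\,\E\,\partial_a\partial_b\Psi(\zeta_t).
\]

\item[(T5) The spectral edge \cite{BS10}.] For fixed $m$, the $m$ largest eigenvalues of $\XX^\top\XX/n$ converge in probability to $(1+\alpha^{-1/2})^2$. This combines the Marchenko-Pastur law with the limit of the largest eigenvalue.
\end{description}

\section{Proofs for Section~\ref{sec:unsup}: Unlabeled data}\label{app:unsup}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}[\bf Proof of Lemma~\ref{lem:channel}]
Let $\WW$ witness the feasibility of $P$. Take a standard Gaussian matrix $\bXi\in\R^{d\times m}$, a uniform index $J\in\{1,\dots,n\}$ and a fresh point $\xx'\sim\gamma_d$, independent of each other and of $(\XX,\WW)$. Set
\[
\tW=\WW\cos\theta+\frac{\bXi}{\sqrt d}\sin\theta .
\]
This matrix has $md$ entries and $\E\|\tW\|^2=m$. By (T1),
\begin{equation}\label{eq:capacity}
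I(\XX;\tW)\le h(\tW)-h(\tW\,|\,\XX,\WW)
\le\frac{md}2\log\frac{2\pi e}d-\frac{md}2\log\frac{2\pi e\sin^2\theta}d
=md\log\frac1{\sin\theta}.
\end{equation}
Note that $I(\xx_i;\tW)=\KL(\Law(\xx_i,\tW)\,\|\,\Law(\xx',\tW))$. Convexity, data processing and the independence of the rows therefore give
\begin{equation}\label{eq:single}
\KL\big(\Law(\tW^\top\xx_J)\,\big\|\,\Law(\tW^\top\xx')\big)
\le\frac1n\sum_{i=1}^nI(\xx_i;\tW)
\le\frac1nI(\XX;\tW)\le\frac{md}n\log\frac1{\sin\theta}.
\end{equation}
Conditioning on $(\XX,\WW,J)$ shows that, with an independent $\xi\sim\gamma_m$,
\[
\tW^\top\xx_J\ \overset{\rm law}{=}\ \WW^\top\xx_J\cos\theta+\frac{\|\xx_J\|}{\sqrt d}\,\xi\sin\theta .
\]
Here $\Law(\WW^\top\xx_J)=\E\hat P_{n,\WW}\Rightarrow P$, and $\|\xx_J\|/\sqrt d\to1$ in probability. Hence $\Law(\tW^\top\xx_J)\Rightarrow P_\theta$. Since $\WW^\top\xx'\sim\gamma_m$, the same computation gives $\Law(\tW^\top\xx')\Rightarrow\gamma_m$. The lemma follows from \eqref{eq:single} by lower semicontinuity.
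\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:stop}]
Write $K(\theta)=\KL(P_\theta\|\gamma_m)$. Since $K(\pi/4)<\infty$, the law $P_{\pi/4}$ has a finite second moment, and so does $P$. Apply (T3) with $\de t=\tan\theta\,\de\theta$. We get $K'(\theta)=-\FI(P_\theta)\tan\theta\le0$, and $W_2(P,P_\tau)\le\int_0^\tau\sqrt{-K'(\theta)\tan\theta}\,\de\theta$. The function $K$ is continuous on $(0,\pi/2]$, including at $\pi/2$ because $0\le K\le b$. Now use Cauchy-Schwarz, and then Tonelli's theorem with $\tan\theta=\int_0^\theta\de r/\cos^2r$. For every $\tau\in(0,\pi/2]$,
\begin{equation}\label{eq:length}
W_2(P,P_\tau)^2\le\tau\int_0^\tau-K'(\theta)\tan\theta\,\de\theta
=\tau\int_0^\tau\frac{K(r)-K(\tau)}{\cos^2r}\,\de r .
\end{equation}

Choose $\tau=\inf\{\theta>0:K(\theta)\le b(\theta_0)\}$. Then $\tau\le\theta_0$, and $K(\tau)\le b(\theta_0)$ by lower semicontinuity. If $\tau=0$ we are done. Otherwise $K(\tau)=b(\theta_0)$ by continuity. Since $K\le b$, $b$ is decreasing and $-b'(\theta)\tan\theta=c$, Eq.~\eqref{eq:length} gives
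\[
W_2(P,P_\tau)^2\le\theta_0\int_0^{\theta_0}\frac{b(r)-b(\theta_0)}{\cos^2r}\,\de r
=\theta_0\int_0^{\theta_0}-b'(\theta)\tan\theta\,\de\theta=c\,\theta_0^2 .\qedhere
\]
\end{proof}

Taking $c=m/\alpha$ and $\theta_0=\arcsin\veps$ proves Theorem~\ref{thm:main}.

\subsection{Proof of Theorem~\ref{thm:radius}}

The upper bound is \eqref{eq:main} with $\veps=1$. For the second claim, put $\sigma=1+\alpha^{-1/2}$. Let the columns of $\WW$ be the top $m$ eigenvectors of $\XX^\top\XX$, chosen as a function of that matrix. The law of $\XX\WW$ is then invariant under rotations of $\R^n$. So, with an independent standard Gaussian $\GG\in\R^{n\times m}$,
\[
\XX\WW\ \overset{\rm law}{=}\ \GG\,(\GG^\top\GG)^{-1/2}(\WW^\top\XX^\top\XX\WW)^{1/2}.
\]
By (T5) and the law of large numbers, the $m\times m$ matrix multiplying $\GG$ tends to $\sigma\id_m$ in probability. Hence $\mathsf N(0,\sigma^2\id_m)$ is feasible. Its distance from $\gamma_m$ is $(\sigma-1)\sqrt m=\sqrt{m/\alpha}$: the coupling $(\sigma\xi,\xi)$ attains this value, and the triangle inequality in $L^2$ excludes a smaller one. \qed

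\subsection{Proof of Theorem~\ref{thm:one}}

\begin{proof}[\bf Proof of Lemma~\ref{lem:compare}]
By approximation, we may replace the sphere by a finite subset $T$, and assume that $F$ is smooth with bounded Hessian. Let $\bg\sim\gamma_n$, $\hh\sim\gamma_d$, $\xi\sim\gamma_1$ and $\XX$ be independent. For $t\in[0,1]$, $\ww\in T$ and $\beta>0$, put
\[
\uu_{\ww}=\sqrt{1-t}\,\XX\ww+\sqrt t\,\bg,\qquad
z_{\ww}=\sqrt{1-t}\,\xi+\sqrt t\,\langle\hh,\ww\rangle,\qquad
\Psi=\frac1\beta\log\sum_{\ww\in T}e^{\beta(F(\uu_{\ww})+z_{\ww})}.
\]
The families $(\uu_{\ww})$ and $(z_{\ww})$ are independent, and
\[
\frac{\de}{\de t}\E\,\uu_{\ww}\uu_{\vv}^\top=(1-\langle\ww,\vv\rangle)\id_n,\qquad
\frac{\de}{\de t}\E\,z_{\ww}z_{\vv}=-(1-\langle\ww,\vv\rangle).
\]
Both derivatives vanish when $\ww=\vv$. Let $p_{\ww}=\partial\Psi/\partial z_{\ww}\ge0$. For $\ww\ne\vv$,
\[
\frac{\partial^2\Psi}{\partial z_{\ww}\partial z_{\vv}}=-\beta p_{\ww}p_{\vv},\qquad
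\sum_{i=1}^n\frac{\partial^2\Psi}{\partial u_{\ww,i}\,\partial u_{\vv,i}}=-\beta p_{\ww}p_{\vv}\langle\nabla F(\uu_{\ww}),\nabla F(\uu_{\vv})\rangle .
\]
Since $\|\nabla F\|\le1$, formula (T4) gives
\[
\frac{\de}{\de t}\E\Psi=\frac\beta2\sum_{\ww\ne\vv}(1-\langle\ww,\vv\rangle)\,
\E\Big[p_{\ww}p_{\vv}\big(1-\langle\nabla F(\uu_{\ww}),\nabla F(\uu_{\vv})\rangle\big)\Big]\ge0 .
\]
Compare $t=0$ with $t=1$, and let $\beta\to\infty$. This yields
\[
\E\max_{\ww\in T}F(\XX\ww)\le\E F(\bg)+\E\max_{\ww\in T}\langle\hh,\ww\rangle\le\E F(\bg)+\sqrt d.\qedhere
\]
\end{proof}

The function $F(\uu)=\sqrt n\,W_2(\frac1n\sum_i\delta_{u_i},\gamma_1)$ is $1$-Lipschitz, by the triangle inequality for $W_2$. Lemma~\ref{lem:compare} therefore gives
\[
\E\max_{\ww\in\Sph^{d-1}}W_2(\hat P_{n,\ww},\gamma_1)\le\E\,W_2\Big(\frac1n\sum_{i=1}^n\delta_{g_i},\gamma_1\Big)+\sqrt{\frac dn}.
\]
The distance on the right is bounded in $L^2$, and it tends to $0$ almost surely by (T2) and the law of large numbers. So the right side tends to $1/\sqrt\alpha$. Given $P\in\cuF_{1,\alpha}$, pass to a subsequence along which $\hat P_{n,\ww_n}\Rightarrow P$ almost surely. Lower semicontinuity and Fatou's lemma give $W_2(P,\gamma_1)\le1/\sqrt\alpha$. This value is attained, by Theorem~\ref{thm:radius}. \qed

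\subsection{Proof of Theorem~\ref{thm:dim}}

Let $\sin\theta=\veps$ and $U_\theta=U\cos\theta+\veps\xi\sim P_\theta$. The density of $\gamma_m$ is at most $1$, so Lemma~\ref{lem:channel} gives $h(U_\theta)\ge-(m/\alpha)\log(1/\veps)$. The vector $R=U_\theta-\langle U\rangle_\veps\cos\theta$ has $\E\|R\|^2\le2m\veps^2$. By (T1),
\[
h(U_\theta)\le H(\langle U\rangle_\veps)+h(R)\le H(\langle U\rangle_\veps)+\frac m2\log(4\pi e\veps^2).
\]
Hence $H(\langle U\rangle_\veps)\ge m(1-1/\alpha)\log(1/\veps)-\frac m2\log(4\pi e)$. Divide by $\log(1/\veps)$ and let $\veps\to0$. \qed

\section{Proofs for Section~\ref{sec:sup}: Labeled data}\label{app:sup}

As in \cite{MZ22}, complete $\VV$ to an orthogonal matrix $[\VV,\VV_\perp]$ and write $\xx_i=\VV\bg_i+\VV_\perp\zz_i$. The variables $s_i=(y_i,\bg_i)\sim\nu$ are independent of the standard Gaussian matrix $\ZZ$ with rows $\zz_i$. For $\WW\in O(d,m)$, the polar decomposition of $\VV_\perp^\top\WW$ provides $\WW'\in O(d-k,m)$ such that
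\begin{equation}\label{eq:split}
\WW^\top\xx_i=\BB_n\bg_i+(\id_m-\BB_n\BB_n^\top)^{1/2}\,\WW'^\top\zz_i,\qquad\BB_n=\WW^\top\VV .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:sup-one}}

The almost sure statement needs two more standard facts \cite{BLM13}. A $1$-Lipschitz function of a standard Gaussian vector has variance at most $1$, and exceeds its mean by $t$ with probability at most $e^{-t^2/2}$.

Fix $\delta\in(0,\eta)$, and consider the closed set
\[
A_n=\Big\{\vv\in\R^n:\ W_2\Big(\frac1n\sum_i\delta_{(s_i,v_i)},\ \nu\otimes\gamma_1\Big)\le\delta\Big\},
\]
which depends only on the $s_i$. By (T2), $\vv\in A_n$ as soon as the empirical averages of finitely many fixed functions of at most quadratic growth are close enough to their means under $\nu\otimes\gamma_1$. A fourth-moment bound thus gives $\E[1-\gamma_n(A_n)]=O(n^{-2})$. So $\gamma_n(A_n)\ge1/2$ with probability $1-O(n^{-2})$.

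Condition on such $s_i$, and let $F=\operatorname{dist}(\cdot,A_n)$. Under $\gamma_n$, this function has variance at most $1$ and vanishes with probability at least $1/2$. Its mean is therefore at most $\sqrt2$. By Lemma~\ref{lem:compare} and concentration,
\[
\max_{\ww'\in\Sph^{d-k-1}}\operatorname{dist}(\ZZ\ww',A_n)\le\sqrt d+\sqrt2+n^{1/4}
\]
with probability at least $1-e^{-\sqrt n/2}$. By Borel-Cantelli, this holds almost surely for all large $n$.

Given $\ww$, replace $\ZZ\ww'$ in \eqref{eq:split} by its nearest point in $A_n$. This leaves the labels fixed and moves $\hat P_{n,\ww}$ by at most $r_{\ww}/\sqrt\alpha+o(1)$ in $L^2$, uniformly in $\ww$. The map $(y,g,v)\mapsto(y,\ww^\top\VV g+r_{\ww}v)$ is $1$-Lipschitz, so the new measure is within $W_2$ distance $\delta$ of $P_{\ww}$. Gluing the two couplings gives $W_2^{(\eta)}(\hat P_{n,\ww},P_{\ww})\le r_{\ww}/\sqrt\alpha+\delta+o(1)$. Let $\delta\to0$ along a sequence. \qed

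\subsection{Proof of Theorem~\ref{thm:sup-main}}

\noindent{\bf Part (i): Fixing $\BB$.}
Let $\WW$ witness the feasibility of $P$. With probability tending to one, $\|\ZZ\|_{\rm op}\le C\sqrt n$ and $\hat P_{n,\WW}$ is within $o(1)$ of $P$ in the bounded Lipschitz metric. Split the range of $\BB_n$ into polynomially many cells of diameter at most $1/n$. For some cell, the event that both properties hold and $\BB_n$ lies in that cell has probability at least $n^{-C}$. From now on, condition on this event.

The conditional law of $\zeta=((s_i,\zz_i))_{i\le n}$ has divergence at most $C\log n$ from $\rho^{\otimes n}$, where $\rho=\nu\otimes\gamma_{d-k}$. Let $R$ be any random variable, and let $J$ be a uniform index independent of everything else. Convexity and the chain rule give
\begin{equation}\label{eq:cond}
\KL\big(\Law(s_J,\zz_J,R)\,\big\|\,\rho\otimes\Law(R)\big)
\le\frac1n\KL\big(\Law(\zeta,R)\,\big\|\,\rho^{\otimes n}\otimes\Law(R)\big)
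\le\frac{I(\zeta;R)+C\log n}n .
\end{equation}
With $R$ constant, Pinsker's inequality shows that $\Law(s_J,\zz_J)$ is within $o(1)$ of $\rho$ in total variation. In particular, $\Law(s_J)\Rightarrow\nu$ and $\|\zz_J\|^2/(d-k)\to1$ in probability. Also $\E\|\WW'^\top\zz_J\|^2\le C^2m$. Along a subsequence, the cells therefore shrink to a point $\BB$, and $(s_J,\WW'^\top\zz_J)$ converges in law to some $(S,U)$ with $S=(Y,G)\sim\nu$. Eq.~\eqref{eq:split} gives the stated form of $P$.

\medskip
\noindent{\bf Part (ii): Running the flow.}
Take $R=\WW'\cos\theta+\bXi\sin\theta/\sqrt{d-k}$ in \eqref{eq:cond}, with $\bXi\in\R^{(d-k)\times m}$ independent and standard Gaussian. The computation \eqref{eq:capacity} does not use the law of the data, so $I(\zeta;R)\le md\log(1/\sin\theta)$. Apply the map $(s,\zz,R)\mapsto(s,R^\top\zz)$ and pass to the limit as in Lemma~\ref{lem:channel}. With $Q_\theta=\Law(S,U\cos\theta+\xi\sin\theta)$, we obtain
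\[
K(\theta):=\KL(Q_\theta\|\nu\otimes\gamma_m)\le\frac m\alpha\log\frac1{\sin\theta}.
\]
Let $P^s$ be the law of $U$ given $S=s$, so that $K(\theta)=\int\KL(P^s_\theta\|\gamma_m)\,\nu(\de s)$. The integrands are continuous and nonincreasing on $(0,\pi/2)$. By dominated convergence and the last display, $K$ is continuous on $(0,\pi/2]$. The right side of \eqref{eq:length} is linear in $K$. Applying that inequality to each $P^s$ and averaging over $s$ gives
\[
W_2(Q_0,Q_\tau)^2\le\int W_2(P^s,P^s_\tau)^2\,\nu(\de s)\le\tau\int_0^\tau\frac{K(r)-K(\tau)}{\cos^2r}\,\de r .
\]
The last paragraph of the proof of Lemma~\ref{lem:stop} now applies unchanged, with $c=m/\alpha$ and $\theta_0=\arcsin\veps$. Take $Q=Q_\tau$. \qed

\end{document}
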